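# Equilibrium Selection in Network Stochastic Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed stochastic mirror descent (D-SMD) lets two competing networks approach the set of Nash equilibria of a zero-sum game. However, it is not known which equilibrium they learn when there are several. In this paper, we study this question for the entropic regularizer. Averaging with neighbors creates a drift that maximizes an explicit concave quadratic, the *dispersion*, which is determined by the gradient noise, the local costs and the communication graph. For costs that are strictly convex-strictly concave in linear features of the strategies, and step-sizes $t^{-\gamma}$, we prove an almost sure dichotomy. If $\gamma>1/2$, the iterates converge to an equilibrium of maximal support. If $\gamma\le 1/2$, they forget the initial point and approach the face of equilibria with the largest dispersion. Rewiring a network can then move the limit to an equilibrium with disjoint support. Finally, we extend the selection rule to merely convex-concave games, including matrix games, when the dispersion exceeds a threshold whose constant is sharp.

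## 1 INTRODUCTION

In a network zero-sum game, each of the two players is a network of agents with private costs [2, 3]. Huang, Lei and Hong [1] introduced the stochastic version of this game and the D-SMD algorithm. They bounded its regret and showed that its time-averaged iterates approach the *set* of Nash equilibria (NE). They also proved convergence of the actual iterates under strict convexity-concavity, which makes the NE unique, and square-summable step-sizes, which exclude the regret-optimal choice $1/\sqrt t$.

However, equilibria are often far from unique. In a security game, for example, the cost typically depends on a distribution over patrols only through the coverage that it induces. Many distributions give the same coverage. Some use every patrol, and others use very few. This raises the question: *which equilibrium does D-SMD learn, and does the network have a say?*

For a single learner with such costs, the answer is classical: entropic mirror descent started at the uniform strategy selects the solution of maximum entropy. One might expect the same from D-SMD, since its agents reach consensus. We show that two agents can already behave very differently. With step-size $\alpha$, the strategies of the agents differ by $O(\alpha)$, and averaging them shifts their logarithms by $O(\alpha^2)$. The shift does not affect the order of the regret. Along the set of equilibria, however, there is no first-order force to oppose it.

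### 1.1 Contributions

We associate with each network an explicit quadratic function, its dispersion, and prove the following for step-sizes of order $t^{-\gamma}$.

- *Selection by the actual iterates*: Suppose that the game is strictly convex-strictly concave in linear features. For $\gamma>1/2$ the limit has maximal support among equilibria. For $\gamma\le1/2$ the iterates almost surely solve the linear program of maximizing the dispersion over the equilibria (Theorem 1). This holds at every noise level and from every interior initial point.
- *Selection by the time-averaged iterates*: If the sampled costs also distinguish between strategies with equal features, the time averages still maximize the dispersion almost surely (Theorem 2).
- *Convex-concave games*: For smooth semialgebraic games with additive perturbations and large dispersion, the actual iterates stay near the selected equilibrium. With identical agents, their long-run mean squared distance is $O(1/n)$ for networks of size $n$. With exact gradients they converge to it (Theorem 3). The constant in the dispersion condition is optimal (Proposition 1).

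All proofs are in the appendix.

### 1.2 Related Work

**NE seeking in network zero-sum games.** Distributed algorithms for these games were developed in [1–4]. For convex optimization with square-summable step-sizes, [5] proved that distributed mirror descent converges to some minimizer. The fact that averaging does not commute with the mirror map is usually treated as an obstacle, and [6, 7] avoid it by averaging dual variables. Without networks, multiplicative weights drifts away from interior equilibria of matrix games, both with exact feedback [8] and with noise [9, 10]. To our knowledge, no earlier result identifies the equilibrium selected by D-SMD.

**Implicit bias and equilibrium selection.** In underdetermined linear models, centralized mirror descent converges to the Bregman projection of its initial point [11, 12]. Evidence for a similar rule in regularized game solvers is given in [13]. A slow drift along a manifold of minimizers was derived for SGD in [14] and for local SGD in [15], and [16] related decentralized SGD to sharpness minimization. Those effects come from third derivatives of the loss. Our drift comes from the mirror map, is present even for linear costs, and yields global almost sure limits.

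The underlying mechanism, that mixing between habitats rewards variable growth, is familiar in population biology [17–19]. The dispersion has the form of twice the excess growth rate of portfolio theory [20]. Our proofs borrow Poisson-equation correctors [21], the Frank–Wolfe recursion [22], Tikhonov paths [23], and the recurrence-and-trapping argument of [24].

## 2 Preliminaries & Problem Formulation

**Notations.** We write $x^k$ for the $k$th coordinate of $x$, $e_k$ for the $k$th basis vector, $\|\cdot\|$ for the Euclidean norm, and $\Delta_m$ for the probability simplex in $\mathbb R^m$. Logarithms and exponentials act coordinatewise. We set $D(p,x)=\sum_kp^k\log(p^k/x^k)$ and $\operatorname{Var}_x(g)=\sum_kx^k(g^k-\langle x,g\rangle)^2$. For strategy profiles, both are summed over the two players. The vector of diagonal entries of a matrix $S$ is $\operatorname{diag}S$.

### 2.1 Two-Network Stochastic Zero-Sum Game

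Network $\Sigma_l$, $l=1,2$, has $n_l$ agents and strategy set $X_l=\Delta_{m_l}$. At the profile $z=(x_1,x_2)$, agent $i$ of $\Sigma_l$ has cost $f_{l,i}(z)=\mathbb E[\psi_{l,i}(z;\xi)]$. The cost of the game,
$$U=\frac1{n_1}\sum_if_{1,i}=-\frac1{n_2}\sum_jf_{2,j},$$
is convex in $x_1$ and concave in $x_2$. Its equilibria form a product $X^*=X_1^*\times X_2^*$ of compact convex sets. We put $F=(F_1,F_2)$ with $F_l=n_l^{-1}\sum_i\nabla_lf_{l,i}$.

Agents of $\Sigma_l$ communicate through doubly stochastic matrices $W_l(t)$. They observe the other network through row-stochastic weights $w_{12,ij}(t)$. All weights are deterministic.

### 2.2 The D-SMD Algorithm

We use Algorithm 1 of [1] with the entropic regularizer. From initial strategies with positive entries, agent $i$ of $\Sigma_l$ computes
$$v_{l,i}(t)=\sum_jw_{l,ij}(t)x_{l,j}(t),\qquad u_{3-l,i}(t)=\sum_jw_{12,ij}(t)x_{3-l,j}(t).$$
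Let $z_{l,i}(t)$ be the profile formed by these two vectors. The agent samples $\hat g_{l,i}(t)=\nabla_l\psi_{l,i}(z_{l,i}(t);\xi_{l,i}(t))$, where the $\xi_{l,i}(t)$ are independent copies of $\xi$, and sets
$$x_{l,i}^k(t+1)\ \propto\ v_{l,i}^k(t)\exp\big(-\alpha(t)\hat g_{l,i}^k(t)\big).$$
Throughout, $\alpha(t)=a(t+1)^{-\gamma}$ with $a>0$ and $0<\gamma\le1$.

Selection takes place on the clock $\tau(t)=\sum_{s<t}\alpha(s)^2$, which diverges exactly when $\gamma\le1/2$. We therefore consider two time averages, the first of which is the one used in [1]:
$$\hat x_{l,i}(t)=\frac{\sum_{s<t}\alpha(s)x_{l,i}(s)}{\sum_{s<t}\alpha(s)},\qquad \tilde x_{l,i}(t)=\frac{\sum_{s<t}\alpha(s)^2x_{l,i}(s)}{\tau(t)}.$$

**Assumption 1.** There are $C_0$ and $\rho\in(0,1)$ such that every entry of $W_l(t)\cdots W_l(s)$ is within $C_0\rho^{t-s}$ of $1/n_l$, for all $t\ge s$.

**Assumption 2.** The gradients $\nabla_l\psi_{l,i}(\cdot;\xi)$ are bounded and Lipschitz on $X_1\times X_2$, uniformly in $\xi$.

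Assumption 1 is the usual consequence of uniform joint connectivity [1, Lemma 1].

## 3 The Dispersion of a Network

Fix an equilibrium $z^*$. Let $C_{l,i}$ be the covariance matrix of $\nabla_l\psi_{l,i}(z^*;\xi)$. Let $b_l$ be the $n_l\times m_l$ matrix whose $i$th row is $\nabla_lf_{l,i}(z^*)-F_l(z^*)$. In both settings of Section 4, these matrices do not depend on the choice of $z^*$.

**Assumption 3.** For each $l$, either $W_l(t)=W_l$ is constant or $b_l=0$.

In the first case put $K_l=\sum_{s\ge1}(W_l^s-\mathbf 1\mathbf 1^T/n_l)$. Otherwise put $K_l=0$.

**Definition 1.** The *dispersion matrix* and the *dispersion* of $\Sigma_l$ are
$$S_l=\frac{n_l-1}{n_l^2}\sum_iC_{l,i}+\frac1{n_l}b_l^T(I+K_l+K_l^T)b_l,\qquad Q_l(x)=\langle\operatorname{diag}S_l,x\rangle-x^TS_lx.\tag{1}$$
The set of *most dispersed* equilibrium strategies is $X_l^\circ=\arg\max_{X_l^*}Q_l$.

The first term of $S_l$ comes from noise and does not involve the graph. The second is the long-run covariance of the private gradients collected by a random walk on the graph.

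Both terms are positive semidefinite. Indeed, $M=(I+K_l)b_l$ satisfies $W_lM=K_lb_l$, so the second term equals $n_l^{-1}M^T(I-W_l^TW_l)M$. Hence $Q_l$ is concave. If $\zeta$ is a centered random vector with covariance $S_l$, then $Q_l(x)=\mathbb E\operatorname{Var}_x(\zeta)$. Thus $Q_l$ rewards strategies that mix actions whose relative costs the agents disagree about. A single agent has $S_l=0$.

## 4 Guarantees on Selection

### 4.1 Strictly Convex-Strictly Concave Features

We first let the costs depend on the strategies through features $Bz=(B_1x_1,B_2x_2)$, where $B_1,B_2$ are matrices.

**Assumption 4.** The sampled costs have the form
$$\psi_{l,i}(z;\xi)=\phi_{l,i}(Bz;\xi)+\langle c_{l,i}(\xi),x_l\rangle,$$
where $\phi_{l,i}$ has a bounded continuous gradient, $c_{l,i}$ is bounded, and $\sum_i\mathbb E[c_{l,i}]=0$. Moreover,
$$V(z):=U(x_1,x_2^*)-U(x_1^*,x_2)>0\quad\text{whenever }Bz\ne Bz^*.$$

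The last condition holds if $U$ is a strictly convex-strictly concave function of $Bz$. Since $U$ depends only on $Bz$ and $V$ vanishes at equilibria, we have $X_l^*=\{x\in X_l:B_lx=B_lx_l^*\}$. Put $\mathcal N_l=\{w:B_lw=0,\ \mathbf 1^Tw=0\}$.

**Theorem 1.** Let Assumptions 1–4 hold. For every $l$ and $i$, the following statements hold with probability one.

(i) If $\gamma>1/2$, then $x_{l,i}(t)$ converges to a point in the relative interior of $X_l^*$, the same for all $i$.

(ii) If $\gamma\le1/2$ and $c_{l,j}=0$ for all $j$, then $\operatorname{dist}(x_{l,i}(t),X_l^\circ)\to0$, and
$$\frac{\langle w,\log x_{l,i}(t)\rangle}{\tau(t)}\to\frac12\langle w,\operatorname{diag}S_l\rangle\qquad\text{for all }w\in\mathcal N_l.\tag{2}$$

In case (ii), $S_l=B_l^T\tilde S_lB_l$, where $\tilde S_l$ is given by (1) with gradients taken in the features. On $X_l^*$ the dispersion is then linear:
$$Q_l(x)=\sum_kx^k\,(B_le_k-B_lx_l^*)^T\tilde S_l\,(B_le_k-B_lx_l^*).$$
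So $X_l^\circ$ is a face of $X_l^*$, on which the equilibrium features are realized by the most extreme actions. If this linear program has a unique solution, D-SMD converges to a vertex of $X_l^*$, which uses at most $\operatorname{rank}B_l+1$ actions.

**Remark 1.** If $n_l=1$ and $c_{l,1}=0$, then $\langle w,\log x_{l,1}(t)\rangle$ is constant for $w\in\mathcal N_l$. The proof of (i) then recovers the classical limit $\arg\min_{X_l^*}D(\cdot,x_{l,1}(0))$ for every $\gamma$. For instance, take three actions with scalar features $-1,0,1$ and equilibrium feature $0$. One agent started at the uniform strategy learns $(\frac13,\frac13,\frac13)$. For $\gamma\le1/2$, two identical agents learn $(\frac12,0,\frac12)$ whenever the feature gradient has positive variance at equilibrium.

When the $c_{l,i}$ are random, noise also acts along $X_l^*$. The time averages still obey the same rule.

**Theorem 2.** Let Assumptions 1–4 hold and $\gamma\le1/2$. Then $\operatorname{dist}(\tilde x_{l,i}(t),X_l^\circ)\to0$ almost surely for every $l$ and $i$. If $\gamma<1/2$, then also $\operatorname{dist}(\hat x_{l,i}(t),X_l^\circ)\to0$ almost surely.

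### 4.2 Convex-Concave Case

Without strictness, the first-order dynamics may cycle around $X^*$. The dispersion must then damp the cycles as well as select an equilibrium.

**Assumption 5.** The cost $U$ is $C^3$ and semialgebraic on a neighborhood of $X_1\times X_2$; for example, it is a polynomial. The sampled costs are
$$\psi_{1,i}=U+\langle c_{1,i}(\xi),x_1\rangle,\qquad\psi_{2,i}=-U+\langle c_{2,i}(\xi),x_2\rangle,$$
with $\sum_i\mathbb E[c_{l,i}]=0$. The cross weights are balanced: $\sum_{i\in\Sigma_l}w_{12,ij}(t)=n_l/n_{3-l}$ for every agent $j$ of $\Sigma_{3-l}$.

Let $L$ and $\lambda$ satisfy
$$\sum_l\|F_l(z)-F_l(z')\|_\infty^2\le L^2\|z-z'\|^2,\qquad w^TS_lw\ge\lambda\|w\|^2\quad(\mathbf 1^Tw=0,\ l=1,2).$$
Let $\sigma^2=\sum_l\max_kn_l^{-2}\sum_i[C_{l,i}]_{kk}$, which measures the noise left after averaging over each network. If $\lambda>0$, then $X_1^\circ\times X_2^\circ$ is a single point $z^\circ$.

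**Theorem 3.** Let Assumptions 1–3 and 5 hold, with $\gamma\le1/2$ and $2\lambda>L^2$. Put $z(t)=(x_{1,i}(t),x_{2,j}(t))$ for any agents $i,j$.

(i) Almost surely,
$$\limsup_{t\to\infty}\frac1{\tau(t)}\sum_{s<t}\alpha(s)^2\|z(s)-z^\circ\|^2\le\frac{\sigma^2}{2\lambda-L^2}.$$

(ii) If the gradients are exact and $\gamma>1/3$, then $z(t)\to z^\circ$.

(iii) If $U=x_1^TAx_2$ and $\sigma^2/(2\lambda-L^2)<\min_k(z^{\circ k})^2$, then $\tilde x_{l,i}(t)\to x_l^\circ$ almost surely. For $\gamma<1/2$ the same holds for $\hat x_{l,i}(t)$.

Substituting $S_l=(1-1/n)\nu^2I$ and $\sigma^2=2\nu^2/n$ gives the following.

**Corollary 1.** Let Assumptions 1, 2 and 5 hold, with $\gamma\le1/2$ and $n_1=n_2=n\ge3$. Suppose that every $c_{l,i}$ has mean zero and covariance $\nu^2I$, where $\nu\ge L$ and $\nu>0$. Then $z^\circ$ is the equilibrium of minimum Euclidean norm, and the limit superior in Theorem 3(i) is at most $2/(n-2)$.

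Thus noise, which drives two isolated players toward the boundary [9, 10], holds two large networks near one particular equilibrium.

## 5 Examples

### 5.1 Influence of the Network Topology

Give each player four actions, with features $Bx=(x^1-x^2,\ x^3-x^4)$, and let
$$U=\tfrac12\|Bx_1\|^2+\langle Bx_1,Bx_2\rangle-\tfrac12\|Bx_2\|^2.$$
Then $X_1^*$ is the segment from $(\frac12,\frac12,0,0)$ to $(0,0,\frac12,\frac12)$. Let $\Sigma_2$ be a single agent. Let $\Sigma_1$ have four agents with costs $U+\langle a_i,Bx_1\rangle$ and exact gradients, where $a_1,\dots,a_4$ are $(1,1),(1,-1),(-1,1),(-1,-1)$. Place them on a ring with self-weight $1/2$ and neighbor weights $1/4$, and take $\alpha(t)=(t+1)^{-1/2}$.

On the ring 1–2–3–4, the vectors $(1,1,-1,-1)$ and $(1,-1,1,-1)$ are eigenvectors of $W_1$ with eigenvalues $1/2$ and $0$. An eigenvalue $\mu$ contributes the factor $(1+\mu)/(1-\mu)$ to (1), so $\tilde S_1$ is diagonal with entries $3,1$. By Theorem 1, the limit is $(\frac12,\frac12,0,0)$, and $x^3_{1,i}(t)\,x^4_{1,i}(t)=t^{-2+o(1)}$.

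On the ring 1–3–2–4 the two eigenvalues are exchanged, and the limit is $(0,0,\frac12,\frac12)$. The same agents on isomorphic graphs therefore learn strategies with disjoint supports.

### 5.2 Sharpness of the Dispersion Condition

Consider matching pennies, $A=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$, with two agents per network and all weights equal to $1/2$. Take exact gradients and $c_{l,1}=-c_{l,2}=(\beta,-\beta)$. Here $L^2=2$ and $\lambda=2\beta^2$, so Theorem 3(ii) gives convergence when $\beta^2>1/2$.

**Proposition 1.** If $\beta^2<1/2$ and the initial network averages do not form the NE, then D-SMD does not converge to the NE.

## 6 Conclusion and Future Work

We showed that the averaging step of entropic D-SMD selects among equilibria. With step-sizes that are not square-summable, the dispersion (1) replaces the classical Bregman projection as the selection rule.

Our results require bounded smooth gradients. In merely convex-concave games they also require additive perturbations and large dispersion. Proposition 1 shows that a condition on the dispersion is needed for the actual iterates, but we do not know whether the time averages need one. Other regularizers also remain to be studied.

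## Appendix

Let $\mathcal F_t$ be generated by the samples drawn before time $t$. We write $\alpha=\alpha(t)$, use a bar for averages over the agents of a network, and put $\operatorname{sm}(\theta)=e^\theta/\langle\mathbf 1,e^\theta\rangle$. The symbol $\equiv$ means equality up to a multiple of $\mathbf 1$ in each player's block. Constants in $O(\cdot)$ are deterministic. Note that $\alpha(t)-\alpha(t+1)=O(\alpha^2)$. We use four standard facts.

**(F1)** If $\mu(t)$ is a bounded martingale difference sequence, then almost surely $\sum_{s<t}\alpha(s)\mu(s)$ converges for $\gamma>1/2$ and is $o(\tau(t))$ for $\gamma\le1/2$. The second claim follows from $\sum_t\alpha(t)^2/\tau(t+1)^2<\infty$ and Kronecker's lemma.

**(F2)** (Hoffman [25].) For each matrix $B$ there is $C$ such that, for all $p,y\in\Delta_m$, some $p'\in\Delta_m$ satisfies $Bp'=By$ and $\|p'-p\|\le C\|B(y-p)\|$.

**(F3)** (Puiseux expansion [26].) A bounded semialgebraic function of $\alpha>0$ agrees near $0$ with a convergent power series in $\alpha^{1/N}$, for some integer $N$.

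**(F4)** If $y=\operatorname{sm}(\theta)$ and $y^+=\operatorname{sm}(\theta+d)$, then for every $p$ in the simplex,
$$D(p,y^+)-D(p,y)=\log\langle y,e^d\rangle-\langle p,d\rangle=\langle y-p,d\rangle+\tfrac12\operatorname{Var}_y(d)+O(\|d\|^3).$$

In the first two lemmas we fix a network and omit the index $l$.

**Lemma 1.** Under Assumptions 1–2, $\log x_i(t)-\log x_j(t)=O(\alpha(t))$ for all $i,j$.

*Proof.* Choose $N$ so that every entry of $\Phi=W(t+N-1)\cdots W(t)$ is at least $1/(2n)$, for all $t$. Applied to a positive vector, $\Phi$ does not decrease the smallest entry, and it at least halves the difference between the largest and smallest entries.

Each gradient step multiplies each coordinate by $e^{O(\alpha)}$. Hence $(x_i^k(t+N))_i$ agrees with $\Phi(x_i^k(t))_i$ up to factors $e^{O(\alpha(t))}$. The ratio $R(t)=\max_{i,j,k}x_i^k(t)/x_j^k(t)$ therefore satisfies
$$R(t+N)\le e^{C\alpha(t)}\big(1+\tfrac12(R(t)-1)\big).$$
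For large $t$ this gives $R(t+N)-1\le\frac23(R(t)-1)+C'\alpha(t)$. Since $\alpha(t+N)/\alpha(t)\to1$, we obtain $R(t)-1=O(\alpha(t))$. ∎

Define the deviations of the sampled gradients at equilibrium,
$$\eta_i(t)=\nabla\psi_i(z^*;\xi_i(t))-\frac1n\sum_j\nabla\psi_j(z^*;\xi_j(t)),$$
where gradients are taken in the network's own variable. With $\bar g=n^{-1}\sum_i\hat g_i$, put
$$\varepsilon(t)=\max_i\|\hat g_i(t)-\bar g(t)-\eta_i(t)\|,\qquad r(t)=\alpha(t)+\max_{t/2\le s\le t}\varepsilon(s).$$
Both sequences are bounded.

**Lemma 2.** Under Assumptions 1–3, there is an adapted sequence $\Theta(t)\perp\mathbf 1$ such that $y(t)=\operatorname{sm}(\Theta(t))$ satisfies
$$\log x_i(t)=\log y(t)+O(\alpha),\qquad\bar x(t)=y(t)+O(\alpha^2),\tag{3}$$
$$\Theta(t+1)\equiv\Theta(t)-\alpha\bar g(t)+\tfrac12\alpha^2\nabla Q(y(t))+\alpha^2N(t)+O(\alpha^2r(t)).\tag{4}$$
Here $N(t)$ is a bounded martingale difference sequence, which vanishes if the gradients are exact.

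*Proof. Step 1: the averaging step.* Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Put $\theta_i(t)=\Pi\log v_i(t)$ and $\ell_j=\log x_j(t+1)$, so that $\ell_j\equiv\theta_j(t)-\alpha\hat g_j(t)$. Let $w_i$ be the $i$th row of $W(t+1)$. By Lemma 1 and Taylor's formula,
$$\log v_i^k(t+1)=\log\sum_jw_{ij}e^{\ell_j^k}=\sum_jw_{ij}\ell_j^k+\tfrac12\operatorname{Var}_{w_i}\big((\ell_j^k)_j\big)+O(\alpha^3).\tag{5}$$

*Step 2: the disagreement.* Let $\eta(t)$ be the matrix with rows $\eta_i(t)$, and define
$$h(0)=0,\qquad h(t+1)=W(t+1)\big(h(t)+\eta(t)\big).$$
The columns of $\eta(t)$ have zero sum, so $h(t)$ is bounded by Assumption 1.

Let $d(t)$ have rows $\theta_i(t)-\bar\theta(t)+\alpha(t)\Pi h_i(t)$. By (5),
$$d(t+1)=W(t+1)d(t)+O(\alpha^2+\alpha\varepsilon(t)).$$
The columns of $d$ have zero sum, and hence so do those of the error term. Assumption 1 gives $d(t)=O(\alpha r(t))$, because errors made before time $t/2$ contribute only $O(\rho^{t/2})$. Thus
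$$\ell_j-\bar\ell\equiv-\alpha\big(h_j(t)+\eta_j(t)\big)+O(\alpha r(t)).$$

The vectors $e^{\ell_j}$ all have sum one and are within $O(\alpha)$ of $\bar x=\bar x(t)$. Expanding $\langle e^{\ell_{j'}},e^{\ell_j-\ell_{j'}}-\mathbf 1\rangle=0$ and averaging over $j'$ gives $\langle\bar x,\ell_j-\bar\ell\rangle=O(\alpha^2)$. This determines the multiple of $\mathbf 1$:
$$\ell_j^k-\bar\ell^k=-\alpha\langle e_k-\bar x,\ h_j(t)+\eta_j(t)\rangle+O(\alpha r(t)).$$
Since $W(t+1)$ is doubly stochastic, the average over $i$ of the variances in (5) equals
$$\alpha^2(e_k-\bar x)^TG(t)(e_k-\bar x)+O(\alpha^2r(t)),$$
where
$$G(t)=\tfrac1n\big[(h(t)+\eta(t))^T(h(t)+\eta(t))-h(t+1)^Th(t+1)\big].$$
For symmetric $G$, the vector with coordinates $(e_k-x)^TG(e_k-x)$ equals $q(G,x):=\operatorname{diag}G-2Gx$ up to a multiple of $\mathbf 1$. Averaging (5) over $i$ therefore gives
$$\bar\theta(t+1)\equiv\bar\theta(t)-\alpha\bar g(t)+\tfrac12\alpha^2q(G(t),\bar x(t))+O(\alpha^2r(t)).\tag{6}$$

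*Step 3: the corrector.* The matrix $\eta(t)$ is independent of $\mathcal F_t$, with
$$\mathbb E[\eta]=b,\qquad\mathbb E[\eta^T\eta]=b^Tb+\frac{n-1}n\sum_iC_i.$$
If $W$ is constant, then $(I+K)W=K+\mathbf 1\mathbf 1^T/n$, and so
$$\mathbb E\big[(I+K)(h(t+1)-h(t))\mid\mathcal F_t\big]=Kb-h(t).$$
Define the bounded adapted matrix
$$P(t)=\tfrac1n\big[h(t)^Th(t)+b^T(I+K)h(t)+h(t)^T(I+K)^Tb\big].$$
In either case of Assumption 3, the terms linear in $h(t)$ cancel in conditional expectation, and
$$\mathbb E\big[G(t)+P(t+1)-P(t)\mid\mathcal F_t\big]=S.$$
Now set
$$\Theta(t)=\bar\theta(t)+\tfrac12\alpha(t)^2\,\Pi q(P(t),\bar x(t)),\qquad N(t)=\tfrac12q\big(G(t)+P(t+1)-P(t)-S,\ \bar x(t)\big).$$
The first claim of (3) follows from Lemma 1. The second follows by expanding $\bar x=n^{-1}\sum_i\operatorname{sm}(\theta_i)$ around $\bar\theta$. Finally, $q$ is linear in $G$, $q(S,x)=\nabla Q(x)$, and $\bar x(t+1)-\bar x(t)=O(\alpha)$. Hence (6) gives (4). ∎

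Write $Z(t)=(y_1(t),y_2(t))$ and $\tilde y_l(t)=\tau(t)^{-1}\sum_{s<t}\alpha(s)^2y_l(s)$. By (3), it suffices to prove the theorems for these sequences.

We record one consequence of (4). Suppose that $\gamma\le1/2$ and $\varepsilon(t)\to0$ almost surely. Let $w\perp\mathbf 1$ be such that $\langle w,\bar g(t)\rangle$ is a martingale difference sequence. Since $\nabla Q$ is affine, summing (4) and using (F1) gives
$$\langle w,\Theta(t)\rangle=\tfrac12\tau(t)\langle w,\nabla Q(\tilde y(t))\rangle+o(\tau(t))\qquad\text{almost surely.}\tag{7}$$
By linearity, (7) holds uniformly over bounded sets of such $w$.

**Lemma 3.** Under Assumptions 1–4, $\operatorname{dist}(Z(t),X^*)\to0$ almost surely, for every $\gamma\in(0,1]$.

*Proof.* We have $\mathbb E[\bar g_l(t)\mid\mathcal F_t]=F_l(Z(t))+O(\alpha)$. Convexity-concavity gives $\langle F(z),z-p\rangle\ge V(z)$ for every $p\in X^*$. By (4) and (F4),
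$$D(p,Z(t+1))\le D(p,Z(t))-\alpha V(Z(t))+\alpha\mu_p(t)+C\alpha^2,$$
where $\mu_p$ is a martingale difference sequence bounded by a constant $M$.

Fix $\epsilon>0$. Cover $X^*$ by finitely many relatively open sets $\{z:D(p,z)<\epsilon\}$ with centers $p\in X^*$, and call their union $\mathcal O$. By compactness, $V\ge\delta$ outside $\mathcal O$ for some $\delta>0$.

By Hoeffding's lemma, the exponential of $\frac{\delta}{2M^2\alpha(s)}\sum_{j=s}^{t-1}\alpha(j)(\mu_p(j)-\delta/4)$ is a supermartingale in $t$. Hence
$$\mathbb P\Big(\sup_{t>s}\sum_{j=s}^{t-1}\alpha(j)\big(\mu_p(j)-\delta/4\big)>\epsilon\Big)\le\exp\Big(-\frac{\epsilon\delta}{2M^2\alpha(s)}\Big).$$
The right side is summable in $s$. So almost surely, for all large $s$, all $t>s$ and all centers $p$,
$$D(p,Z(t))\le D(p,Z(s))+\epsilon-\sum_{j=s}^{t-1}\alpha(j)\big(V(Z(j))-\delta/2\big).$$
Since $\sum_t\alpha(t)=\infty$, the sequence $Z$ visits $\mathcal O$ infinitely often. For large $t$, let $s<t$ be the last visit before $t$. Then $D(p,Z(t))\le2\epsilon+\alpha(s)\delta/2$ for some center $p$. Pinsker's inequality completes the proof, as $\epsilon$ is arbitrary. ∎

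**Proof of Theorem 1.** Fix $l$ and omit it, so that $X^*$ and $X^\circ$ now denote $X_l^*$ and $X_l^\circ$. The sampled gradients are Lipschitz and take the same value at all equilibria, so Lemma 3 gives $\varepsilon(t)\to0$. For $w\in\mathcal N$,
$$\langle w,\bar g(t)\rangle=\frac1n\sum_i\langle w,c_i(\xi_i(t))\rangle$$
is a bounded martingale difference sequence. By (F2) and Lemma 3, for each $p\in X^*$ there are strategies $p'(t)\to p$ with $p'(t)-y(t)\in\mathcal N$.

(i) By (4) and (F1), the orthogonal projection of $\Theta(t)$ onto $\mathcal N$ converges to some $\zeta$. Let $\mathcal H(x)=-\langle x,\log x\rangle$. The point $y(t)$ maximizes $\langle x,\Theta(t)\rangle+\mathcal H(x)$ over the simplex. Comparing it with $p'(t)$ shows that every limit point of $y(t)$ maximizes $\langle x,\zeta\rangle+\mathcal H(x)$ over $X^*$.

This maximizer is unique. It has maximal support in $X^*$ because $\mathcal H$ has infinite slope at a zero coordinate. Hence it lies in the relative interior.

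(ii) We first allow arbitrary $c_i$. Since $\log y(t)\le0$,
$$\langle p'(t)-y(t),\Theta(t)\rangle=\langle p'(t)-y(t),\log y(t)\rangle\le\log m.$$
Applying (7) with $w=p'(t)-y(t)$ and dividing by $\tau(t)$, we obtain
$$\langle\nabla Q(\tilde y(t)),\ p-y(t)\rangle\le o(1)\qquad\text{for every }p\in X^*.\tag{8}$$

Now let all $c_i$ vanish. Then $S=B^T\tilde SB$, so $\nabla Q$ is constant on $X^*$. Both $y(t)$ and $\tilde y(t)$ approach $X^*$, so (8) becomes $Q(p)-Q(y(t))\le o(1)$. Thus every limit point of $y(t)$ lies in $X^\circ$. Finally, $Sw=0$ for $w\in\mathcal N$, and (7) gives (2). ∎

**Proof of Theorem 2.** Inequality (8) says that $\tilde y$ follows an inexact Frank–Wolfe iteration for $Q$. Fix $p\in X^\circ$, and put $\delta_t=Q(p)-Q(\tilde y(t))$ and $\beta_t=\alpha(t)^2/\tau(t+1)$. By (8) and concavity,
$$\langle\nabla Q(\tilde y(t)),y(t)-\tilde y(t)\rangle\ge\delta_t-o(1).$$
Since $\tilde y(t+1)=\tilde y(t)+\beta_t(y(t)-\tilde y(t))$ and $\beta_t\to0$, we get $\delta_{t+1}\le(1-\beta_t)\delta_t+o(\beta_t)$. Equivalently,
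$$\tau(t+1)\delta_{t+1}\le\tau(t)\delta_t+o(\alpha(t)^2).$$
Summing gives $\limsup_t\delta_t\le0$. As $\tilde y(t)$ approaches $X^*$, it approaches $X^\circ$.

For the second claim, write
$$Q(x)=Q(p)+\langle\nabla Q(p),x-p\rangle-(x-p)^TS(x-p).$$
On $X^*$ the linear term is nonpositive. Hence $X^\circ$ is the subset of the simplex defined by the affine equations
$$B(x-p)=0,\qquad S(x-p)=0,\qquad\langle\nabla Q(p),x-p\rangle=0.$$
Let $\varphi$ be any one of these scalar affine functions, and let $\gamma<1/2$. By the first claim, $E(t):=\sum_{s<t}\alpha(s)^2\varphi(y(s))=o(t^{1-2\gamma})$. Summation by parts gives
$$\sum_{s<t}\alpha(s)\varphi(y(s))=\frac{E(t)}{\alpha(t-1)}-\sum_{s=1}^{t-1}\Big(\frac1{\alpha(s)}-\frac1{\alpha(s-1)}\Big)E(s)=o(t^{1-\gamma}).$$
So every limit point of $\hat x_i(t)$ satisfies all the equations. ∎

**Proof of Theorem 3.** *Step 1: a regularized game.* Let $Q(z)=Q_1(x_1)+Q_2(x_2)$ and $F^\alpha=F-\frac\alpha2\nabla Q$. Since $F$ is monotone,
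$$\langle F^\alpha(z)-F^\alpha(z'),z-z'\rangle\ge\alpha\lambda\|z-z'\|^2.$$
Hence there is a unique profile $p(\alpha)$ with $\langle F^\alpha(p(\alpha)),z-p(\alpha)\rangle\ge0$ for all profiles $z$.

For an equilibrium $z$, monotonicity gives $\langle F(p(\alpha)),z-p(\alpha)\rangle\le0$. Therefore $\langle\nabla Q(p(\alpha)),z-p(\alpha)\rangle\le0$, and so $Q(z)\le Q(p(\alpha))$. Limit points of $p(\alpha)$ as $\alpha\to0$ are equilibria, and thus $p(\alpha)\to z^\circ$.

Put $p_t=p(\alpha(t))$. Subtracting the smallest coordinate in each block, we write $F^\alpha(p_t)\equiv\pi_t$, where $\pi_t\ge0$ is bounded and $\langle\pi_t,p_t\rangle=0$.

*Step 2: one iteration.* By (3), $z_{l,i}(t)=Z(t)+O(\alpha)$. Since the cross weights are balanced, the average of these profiles over $i$ is $Z(t)+O(\alpha^2)$. Taylor's formula gives
$$\bar g_l(t)=F_l(Z(t))+\bar c_l(t)+O(\alpha^2),$$
where $\bar c_l(t)=n_l^{-1}\sum_ic_{l,i}(\xi_{l,i}(t))$ has conditional mean zero. Also $\varepsilon(t)=O(\alpha)$. Stacking both networks and writing $Z=Z(t)$, (4) becomes
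$$\Theta(t+1)-\Theta(t)\equiv-\alpha\big(F^\alpha(Z)+\bar c(t)\big)+\alpha^2N(t)+O(\alpha^3).\tag{9}$$
We have the three estimates
$$\langle F^\alpha(Z),Z-p_t\rangle\ge\alpha\lambda\|Z-p_t\|^2+\langle\pi_t,Z\rangle,$$
$$\mathbb E\big[\operatorname{Var}_Z(F^\alpha(Z)+\bar c(t))\mid\mathcal F_t\big]\le\operatorname{Var}_Z(F^\alpha(Z))+\sigma^2,$$
$$\operatorname{Var}_Z(F^\alpha(Z))^{1/2}\le(L+C\alpha)\|Z-p_t\|+C\langle\pi_t,Z\rangle^{1/2}.$$
The last one is the triangle inequality for the seminorm $\operatorname{Var}_Z^{1/2}$.

Fix $0<\kappa<2\lambda-L^2$. For large $t$, the last estimate gives
$$\operatorname{Var}_Z(F^\alpha(Z))\le(2\lambda-\kappa)\|Z-p_t\|^2+C_\kappa\langle\pi_t,Z\rangle.$$
Insert (9) into (F4). The coefficient of $\langle\pi_t,Z\rangle$ is $-\alpha+C_\kappa\alpha^2/2$, which is negative for large $t$. Hence
$$D(p_t,Z(t+1))-D(p_t,Z(t))\le\Lambda_t:=\frac{\alpha^2}2\big(\sigma^2-\kappa\|Z(t)-p_t\|^2\big)+\alpha\mu(t)+C\alpha^3.\tag{10}$$
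Here $\mu$ is a bounded martingale difference sequence, which vanishes for exact gradients.

*Step 3: moving the reference point.* The map $\alpha\mapsto p(\alpha)$ is semialgebraic. By (F3), each coordinate of $p_t$ is eventually monotone. Let $\mathcal I$ be the set of coordinates that tend to zero without being eventually zero. For $k\in\mathcal I$, (F3) shows that $\alpha\,\frac{d}{d\alpha}\log p^k(\alpha)$ has a positive limit as $\alpha\to0$. So there is $c_0>0$ with $p_t^k-p_{t+1}^k\ge(c_0/t)p_{t+1}^k$ for large $t$.

For large $t$, define
$$\omega_t=\exp\Big(\sum_{s\ge t}\ \sum_{k:\,z^{\circ k}>0}\big|\log(p_{s+1}^k/p_s^k)\big|\Big).$$
The sum is finite because these coordinates converge monotonically to positive limits. Thus $\omega_t\downarrow1$, and every coordinate of $\omega_tp_t$ decreases to the corresponding coordinate of $z^\circ$. Put
$$H_t=\omega_t\langle p_t,-\log Z(t)\rangle,\qquad J_t=\sum_{k\in\mathcal I}p_t^k\big(-\log Z^k(t)\big).$$
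Both are nonnegative. From (10) we obtain, for large $t$,
$$H_{t+1}+\frac{c_0}tJ_{t+1}\le H_t+\omega_t\Lambda_t,\qquad H_t\ge\langle z^\circ,-\log Z(t)\rangle.\tag{11}$$

*Step 4: proof of (i).* Sum (11) and divide by $\tau(t)$. The martingale term is $o(\tau(t))$ by (F1), and so is $\sum_{s<t}\alpha(s)^3$. Since $\omega_t\to1$ and $p_t\to z^\circ$, the limit superior is at most $\sigma^2/\kappa$. Let $\kappa\uparrow2\lambda-L^2$.

*Step 5: proof of (ii).* Here $\sigma=0$, $\mu=0$ and $\sum_t\alpha(t)^3<\infty$. By (11), $H_t$ converges. Since $\alpha(t)^2\ge a^2/(t+1)$, we also have
$$\sum_t\frac1t\big(\|Z(t)-p_t\|^2+J_t\big)<\infty.$$
Along a subsequence, therefore, $Z(t)\to z^\circ$ and $J_t\to0$. This identifies $\lim_tH_t=\langle z^\circ,-\log z^\circ\rangle$. The second inequality in (11) now gives $D(z^\circ,Z(t))\to0$.

*Step 6: proof of (iii).* Choose $\kappa$ and $R>0$ with $\sigma^2/\kappa<R^2<\min_k(z^{\circ k})^2$. For large $t$, if $\|Z(t)-p_t\|\le R$, then $H_t$ is bounded by a constant. Otherwise $\Lambda_t\le\alpha\mu(t)$. Sum (11) from the last time of the first kind, or from a fixed time if there is none. With (F1), this gives $H_t=o(\tau(t))$. Since $z^\circ$ is fully mixed, (11) yields $\Theta(t)=o(\tau(t))$.

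Multiply (9) by $\alpha(t)$ and sum by parts. This gives $\sum_{s<t}\alpha(s)^2\,\Pi F_l(Z(s))=o(\tau(t))$. As $F$ is linear, both players are indifferent among all actions at every limit point of $(\tilde y_1(t),\tilde y_2(t))$. So each limit point is an equilibrium.

If $w$ is a difference of two points of $X_1^*$, then $A^Tw=0$, because $x_2^\circ$ is fully mixed. Hence (7) applies and gives $\langle w,\nabla Q_1(\tilde y_1(t))\rangle\to0$. By concavity, every limit point of $\tilde y_1(t)$ maximizes $Q_1$ over $X_1^*$, and so equals $x_1^\circ$. The second network is symmetric. The claim for $\hat x_{l,i}$ follows by the summation by parts used for Theorem 2. ∎

**Proof of Proposition 1.** Write the average strategy of $\Sigma_l$ as $\frac12(1+s_l,1-s_l)$. One iteration is the map
$$s_1^+=\tfrac12\sum_\pm\tanh(\operatorname{artanh}s_1-\alpha s_2\pm\alpha\beta),\qquad s_2^+=\tfrac12\sum_\pm\tanh(\operatorname{artanh}s_2+\alpha s_1\pm\alpha\beta).$$
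If $s^+=0$, then $\operatorname{artanh}s_1=\alpha s_2$ and $\operatorname{artanh}s_2=-\alpha s_1$. This gives $\sum_ls_l\operatorname{artanh}s_l=0$, so $s=0$. Hence $s(t)\ne0$ for all $t$.

Let $H(s)=-\sum_l\log(1-s_l^2)$. The difference $H(s^+)-H(s)$ and its derivative in $\alpha$ vanish at $\alpha=0$, so it equals $\alpha^2\chi(s,\alpha)$ with $\chi$ smooth. Both $\chi$ and $\nabla_s\chi$ vanish at $s=0$.

The derivative of the map at $s=0$ is $\operatorname{sech}^2(\alpha\beta)\begin{pmatrix}1&-\alpha\\\alpha&1\end{pmatrix}$. So the quadratic part of $\chi$ in $s$ is
$$\frac{(1+\alpha^2)\operatorname{sech}^4(\alpha\beta)-1}{\alpha^2}\,\|s\|^2,$$
which tends to $(1-2\beta^2)\|s\|^2$ as $\alpha\to0$. For $\beta^2<1/2$, it follows that $\chi\ge0$ near $(0,0)$. If $s(t)\to0$, the positive sequence $H(s(t))$ would be eventually nondecreasing and would tend to zero, a contradiction. ∎
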